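\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assum}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\nm}[2]{\mathsf{M}_{#1}\!\left(#2\right)}

\title{Unconditional Convergence and Lasting Plasticity of Conic Gradient Descent for Networks with Eigenfunction Neurons\\ in the Mean-Field Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
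Networks trained on a long sequence of tasks lose the ability to fit new ones, and it has been argued that gradient updates alone cannot prevent this.
We study the question for two-layer networks in the mean-field regime, where even for a single task the general convergence theorems for noiseless training are conditional.
Both layers are trained by conic gradient descent, and the neurons are eigenfunctions of the Laplacian in their weights, as cosine neurons on binary inputs are.
We show that the amplitude of each neuron is a fixed power of the Jacobian of the training flow, whatever the data.
If the ratio $\gamma$ of the two learning rates is below an explicit constant, the tangent kernel therefore stays above a fixed multiple of its initial value forever.
After any history, training then drives every smooth convex risk to its infimum, with a rate and with no assumption on the trajectory.
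For cosine networks in even dimension $d$ the threshold is exactly $\gamma=d/(2d-2)$: above it, a single classification task destroys plasticity.
We also prove a version for finite cosine networks and finite steps, with polynomial bounds, against an adaptive adversary.
\end{abstract}

\noindent\textbf{Keywords:} Loss of Plasticity, Mean-Field, Global Convergence, Conservation Law, Conic Gradient Descent.

\section{Introduction}

A neural network that is trained on one task after another must fit the current data and also remain able to fit whatever comes next.
Experiments show that this ability, called plasticity, decays: units fall silent, features become redundant, and the loss on new tasks stops decreasing.
From a large study, \citet{dohare} concluded that gradient descent is insufficient, and that lasting plasticity needs a random, non-gradient ingredient such as the re-initialization of units.

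A model whose features never change keeps its plasticity for a trivial reason, so the question concerns nonlinear networks that learn their features.
For these it contains another open problem, as the special case of one task.
The general theorems on global convergence of noiseless mean-field training \emph{assume} that the dynamics has a limit \citep{cb,petit}.

In this paper, we exhibit universal, feature-learning networks that are trained by gradient updates alone and provably never lose plasticity.
We also find the exact ratio of learning rates at which this property breaks down.

To be concrete, consider the network
\begin{equation}\label{eq:net}
f(x)=\frac1M\sum_{i=1}^M a_i\,\phi(\omega_i,x),\qquad a_i>0,\quad \omega_i\in\Omega,
\end{equation}
where $\Omega$ is a compact manifold.
The derivative of the current loss with respect to $f$ is a signed measure $r$ on the inputs, and we write $h_r(\omega)=\int\phi(\omega,x)\,r(\mathrm{d}x)$.
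Conic gradient descent \citep{chizat} is gradient descent in $(\log a_i,\omega_i)$, with the gradient of neuron $i$ divided by its weight $a_i/M$:
\begin{equation}\label{eq:gd}
a_i\leftarrow a_i\,e^{-\eta h_r(\omega_i)},\qquad \omega_i\leftarrow\omega_i-\eta\beta\nabla h_r(\omega_i).
\end{equation}
We assume that $\Delta_\omega\phi=-\lambda\phi$ and set $\gamma=\beta\lambda$.
The leading example is $\phi(w,x)=\cos(w\cdot x)$ on binary inputs.
There $\gamma$ compares the speed of a neuron's pre-activation with the speed of its log-amplitude.
Neither speed depends on $M$, so the features keep moving as $M\to\infty$.

Let $K_s$ be the tangent kernel at training time $s$ in the limit $M\to\infty$, $\eta\to0$. We prove the following results.
\begin{itemize}
\item If $\gamma$ is below an explicit constant, then
\[
K_s\succeq c\,K_0\qquad\text{for all $s\ge0$ and all data streams,}
\]
where $c>0$ depends neither on the stream nor on the scale of the initialization. This is Theorem~\ref{thm:floor} of Section~\ref{sec:floor}.
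\item After any history, training on any smooth convex loss drives the risk to its infimum, with an explicit rate. For a universal architecture this is the infimum over all continuous functions. See Theorem~\ref{thm:conv} and Corollary~\ref{cor:universal} of Section~\ref{sec:conv}.
\item For the cosine network in even dimension $d$, the time needed to halve the loss of a new task is bounded over all histories if $\gamma<d/(2d-2)$, and unbounded if $\gamma>d/(2d-2)$. This is Theorem~\ref{thm:sharp} of Section~\ref{sec:sharp}.
\end{itemize}
We then return to the algorithm \eqref{eq:gd}.
A cosine network of polynomial width fits any adaptively chosen sequence of tasks with well-separated inputs in polynomially many steps; see Theorem~\ref{thm:final} of Section~\ref{sec:finite}.

The scope of these results is limited in three ways.
They concern eigenfunction neurons and unregularized conic updates, and the kernel bound is false for ReLU (Remark~\ref{rem:relu}).
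They concern optimization, not generalization.
Finally, the horizon is unbounded only in the mean-field flow; for \eqref{eq:gd}, the width and the inverse step size grow polynomially with the horizon.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} fixes notation. The three parts of the argument follow.
\begin{itemize}
\item[--] Section~\ref{sec:floor} derives the conservation law and the kernel bound.
\item[--] Section~\ref{sec:global} deduces global convergence and locates the threshold.
\item[--] Section~\ref{sec:finite} treats finite width and finite step size.
\end{itemize}

\section{Related Work and Perspectives}\label{sec:related}

Earlier work falls into three groups: studies of plasticity, convergence theory for wide networks, and conservation laws.

The literature on plasticity is mostly empirical.
Its loss has been linked to dormant units \citep{sokar}, to a drop in the rank of the features \citep{dohare}, and to degeneration of the tangent kernel \citep{lyle,rosseau}.
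We adopt the last point of view.
The proposed remedies include resets, noise, normalization and regularization.
On the theoretical side, \citet{joudaki} identify invariant manifolds on which training is trapped, and \citet{liumou} show that gradient descent follows a locally strongly convex basin when the tasks change gradually.
We place no restriction on how the tasks change.

For wide networks in the lazy regime \citep{jacot,cob}, the kernel stays nondegenerate because the parameters hardly move.
In the mean-field regime \citep{mei,cb} they move by order one, and nondegeneracy is the main difficulty.
\citet{cb} showed that if the flow converges, and a Sard-type condition holds, then its limit is a global minimizer.
Conditional theorems of this kind were proved for ReLU networks by \citet{woj}, for deep residual networks by \citet{ding}, and for non-homogeneous neurons and attention heads by \citet{petit}.
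Unconditional rates are known when noise is added \citep{nitanda,chizatmfl}, and when the inputs are linearly independent and the output weights are fixed \citep{chen}.

The known conservation laws of gradient flow are functions of the parameters \citep{marcotte}.
For \emph{linear} networks they bound the kernel from below and give exponential convergence \citep{min,zp}.
Our law plays the same role for nonlinear networks.
It is of a different type, since it involves the derivative of a neuron's trajectory with respect to its starting point.

Two lines of work are closest to ours.
The first is that of \citet{chizat}, from which we take the algorithm; its mean-field limit also arises as the birth--death dynamics of \citet{rotskoff}.
Chizat allows general neurons, and proves global convergence for a fixed regularized problem with a sparse, nondegenerate solution.
The ratio of learning rates must be below a problem-dependent constant, and the number of particles is exponential in $\dim\Omega$.
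We need eigenfunction neurons.
In exchange, the admissible ratio is independent of the data, the task may change arbitrarily, and polynomial width suffices.

The second is the escape argument of \citet{cb}, also used by \citet{ding}.
It rests on two facts: the flow of a neuron is a homeomorphism, so every region of parameter space keeps some neurons, and the amplitude of a neuron grows at a rate given by the first variation of the loss.
We use both facts.
That argument does not bound how much weight a region keeps, which is why a limit has to be assumed.
Our conservation law ties the two facts together and supplies such a bound.

Eigenfunctions of the Laplacian were used for a different purpose by \citet{panigrahy}, to exclude local minima in a teacher--student problem.

\section{Assumptions and Notations}\label{sec:setup}

Let $\Omega$ be a compact connected Riemannian manifold without boundary, with normalized volume measure $\pi$.
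The input space $\X$ is a compact metric space.
We write $\langle r,f\rangle=\int f\rd r$, and $\|r\|_1$ for the total variation of $r$.
If $r$ has finite support, $|r|$ is the Euclidean norm of its vector of masses.

\begin{assum}[Eigenfunction neurons]\label{ass:eig}
The function $\phi:\Omega\times\X\to\R$ and all its derivatives in $\omega$ are jointly continuous. There is $\lambda>0$ such that $\Delta_\omega\phi(\omega,x)=-\lambda\phi(\omega,x)$ for all $\omega$ and $x$.
\end{assum}

We use three families of examples.
\begin{itemize}
\item[1.] (Multilinear neurons of order $k$) Here $\Omega=(\Sp^{m-1})^k$ with $m\ge2$, and $\phi(\cdot,x)$ is a $k$-linear form for each $x$. Then $\lambda=k(m-1)$. This covers product units $\prod_j(u_j\cdot x)$, as well as overparameterized tensor decomposition, completion and sensing.
\item[2.] (Cosine network) Here $\Omega=(\R/2\pi\mathbb{Z})^d$ with $d\ge 2$, $\X=\{x\in\{\pm1\}^d:x_1=1\}$, and $\phi(w,x)=\cos(w\cdot x)$. The weight $w_1$ is the bias. Since
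\[
\cos(w\cdot x)=\operatorname{Re}\prod_{j=1}^d(\cos w_j+\mathrm{i}\,x_j\sin w_j),
\]
this is a multilinear neuron with $k=d$, $m=2$ and $\lambda=d$. These neurons span all functions on $\X$.
\item[3.] (Zonal neurons of degree $k\ge1$) Here $\Omega=\Sp^{m-1}$ with $m\ge2$, $\X\subset\Sp^{m-1}$, and $\phi(\omega,x)=P_k(\omega\cdot x)$, where $P_k$ is the Gegenbauer polynomial of the sphere with $P_k(1)=1$. Then $\lambda=k(k+m-2)$.
\end{itemize}

For a set $X$ of $n$ inputs of the cosine network, let $\tau(X)$ be the least size of a set of coordinates that contains the first one and on which the points of $X$ are distinct.
Always $\tau(X)\le d$.
If the points are pairwise at Hamming distance at least $\alpha d$, then sampling coordinates at random and taking a union bound over pairs gives
\begin{equation}\label{eq:tau}
\tau(X)\le1+\lceil 2\alpha^{-1}\log n\rceil .
\end{equation}

\begin{definition}
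A \emph{history} is a measurable family $(r_s)_{s\ge0}$ of signed measures on $\X$ with $\|r_s\|_1$ locally bounded.
Fix $a_0>0$ and $\gamma>0$, and put $\beta=\gamma/\lambda$.
The \emph{mean-field flow} driven by the history has one neuron for each $\xi\in\Omega$. It starts at $(a_0,\xi)$ and solves
\begin{equation}\label{eq:flow}
\partial_s a_s=-a_s\,h_{r_s}(\omega_s),\qquad \partial_s\omega_s=-\beta\nabla h_{r_s}(\omega_s).
\end{equation}
The network and its total amplitude are $f_s=\int a_s\,\phi(\omega_s,\cdot)\,\pi(\mathrm{d}\xi)$ and $A_s=\int a_s\,\pi(\mathrm{d}\xi)$.
\end{definition}

A history may come from any sequence of inputs, labels and losses, chosen with knowledge of the network.
We regard kernels as quadratic forms on signed measures. With $\Gamma(h)=h^2+\beta|\nabla h|^2$, set
\[
K_s[r]=\int a_s\,\Gamma(h_r)(\omega_s)\rd\pi,\qquad G[r]=\int h_r^2\rd\pi ,
\]
and let $K_s[r,r']$ be the associated bilinear form.
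Integration by parts gives $K_0=a_0(1+\gamma)G$.
For the cosine network, $G[r]=|r|^2/2$.
Differentiating along \eqref{eq:flow} gives, for each fixed $r$,
\begin{equation}\label{eq:identities}
\frac{\mathrm{d}}{\mathrm{d}s}\langle r,f_s\rangle=-K_s[r,r_s],\qquad
\frac{\mathrm{d}A_s}{\mathrm{d}s}=-\langle r_s,f_s\rangle .
\end{equation}
The first identity says that $K_s$ is the tangent kernel.

\begin{assum}[Tasks]\label{ass:task}
A task is a risk $E(f)=\EE\,\ell(f(x),y)$ with $E(0)<\infty$. The law of $(x,y)$ is arbitrary, and $\ell(\cdot,y)$ is nonnegative and convex with an $L$-Lipschitz derivative $\ell'$.
\end{assum}

\emph{Training on a task from time $s_0$} means that for $s\ge s_0$ the history is given by $\langle r_s,g\rangle=\EE[\ell'(f_s(x),y)g(x)]$ for all continuous $g$.
This determines a unique flow for all time (Appendix~\ref{app:wp}), and along it
\begin{equation}\label{eq:diss}
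\frac{\mathrm{d}}{\mathrm{d}s}E(f_s)=-K_s[r_s].
\end{equation}

Finally, for a nonnegative random variable $F$ and $p>0$, let
\[
\nm{p}{F}=\big(\EE F^{-p}\big)^{-1/p}.
\]
Functions on $\Omega$ are viewed as random variables under $\pi$.
By Jensen's inequality, $\nm{p}{F}$ is nonincreasing in $p$ and at most $\EE F$.
For a standard Gaussian variable $g$ and $0<p<1/2$ we set
\[
\kappa_p=\nm{p}{g^2}\in(0,1).
\]
For instance, $\kappa_{1/4}\approx0.11$.

\section{From a Conservation Law to a Kernel Bound}\label{sec:floor}

This section shows that no history can make the kernel degenerate.

\begin{theorem}\label{thm:floor}
For every history, every $s\ge0$ and every signed measure $r$,
\[
K_s[r]\ \ge\ c\,a_0\,G[r]\ =\ \frac{c}{1+\gamma}\,K_0[r]
\]
in each of the following cases.
\begin{itemize}
\item[(a)] Multilinear neurons of order $k$ and $\gamma<1/2$, with $c=\kappa_\gamma^{k}$. For the cosine network and $r$ supported on $X$, one can take $c=\kappa_\gamma^{\tau(X)}$.
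\item[(b)] Multilinear neurons of order $k\ge2$ and $\gamma<\gamma_k:=k/(2k-2)$, with $c=\gamma\kappa_p^{k-1}$, where $p=\gamma(k-1)/k$.
\item[(c)] Zonal neurons of degree $k$ and $\gamma\le1/(4k)$, with $c=(Ck)^{-2k}$ for an absolute constant $C$.
\end{itemize}
\end{theorem}

None of the constants depends on the sphere dimension $m$ or on $a_0$.
The proof follows two propositions. The first is the conservation law, which holds for every $\gamma$.

\begin{proposition}\label{prop:law}
Let Assumption~\ref{ass:eig} hold. For every history and every $s$, the map $\xi\mapsto\omega_s$ is a diffeomorphism of $\Omega$ with Jacobian determinant
\begin{equation}\label{eq:jac}
J_s=(a_s/a_0)^{-\gamma}.
\end{equation}
Consequently, for every measurable $F:\Omega\to[0,\infty)$,
\begin{equation}\label{eq:law}
\nm{\gamma}{a_sF(\omega_s)}=a_0\,\nm{\gamma}{F}.
\end{equation}
\end{proposition}

\begin{proof}
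The vector field $-\beta\nabla h_{r_s}$ is smooth in $\omega$, with derivatives locally bounded in $s$. Its flow on the compact manifold $\Omega$ therefore consists of diffeomorphisms.
By Liouville's formula and Assumption~\ref{ass:eig},
\[
\partial_s\log J_s=-\beta\,\Delta h_{r_s}(\omega_s)=\gamma\,h_{r_s}(\omega_s)=-\gamma\,\partial_s\log a_s ,
\]
which gives \eqref{eq:jac}. A change of variables then yields
\[
\int\big(a_sF(\omega_s)\big)^{-\gamma}\rd\pi=a_0^{-\gamma}\int F(\omega_s)^{-\gamma}J_s\rd\pi=a_0^{-\gamma}\int F^{-\gamma}\rd\pi. \qedhere
\]
\end{proof}

Identity \eqref{eq:jac} says that neurons can crowd together only by growing, and can shrink only by spreading out.
Since $\Omega$ has finite volume, few of them can shrink.
Indeed, taking $F=1$ in \eqref{eq:law} and using Markov's inequality shows that the fraction of neurons with $a_s\le\varepsilon a_0$ never exceeds $\varepsilon^\gamma$.

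The kernel could still degenerate if the neurons crowded where $h_r$ and $\nabla h_r$ vanish.
The second proposition shows that for small $\gamma$ their growth compensates for this.

\begin{proposition}\label{prop:moments}
In each case of Theorem~\ref{thm:floor}, $\nm{\gamma}{\Gamma(h_r)}\ge c\,G[r]$. In cases (a) and (c), the stronger bound $\nm{\gamma}{h_r^2}\ge c\,G[r]$ holds.
\end{proposition}

This is an anti-concentration estimate that does not involve the dynamics. It is proved in Appendix~\ref{app:moments}.

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
By Jensen's inequality, \eqref{eq:law} and Proposition~\ref{prop:moments},
\[
K_s[r]\ \ge\ \nm{\gamma}{a_s\Gamma(h_r)(\omega_s)}\ =\ a_0\,\nm{\gamma}{\Gamma(h_r)}\ \ge\ c\,a_0\,G[r].\qedhere
\]
\end{proof}

\begin{remark}
Suppose that $\xi$ is drawn from a law whose density with respect to $\pi$ is at most $\Lambda$.
The negative moment above then grows by a factor of at most $\Lambda$, so $K_s[r]\ge\Lambda^{-1/\gamma}c\,a_0G[r]$.
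No full-support or separation condition on the initialization is needed.
\end{remark}

\section{Convergence to the Global Minimum after Any History}\label{sec:global}

We now turn the kernel bound into statements about the loss.

\subsection{Convex losses}\label{sec:conv}

\begin{theorem}\label{thm:conv}
Let one of the cases of Theorem~\ref{thm:floor} hold, and put $\mu=c\,a_0$.
After an arbitrary history, train from time $s_0$ on a task satisfying Assumption~\ref{ass:task}.
\begin{itemize}
\item[(a)] Let $g=\int v(\omega)\phi(\omega,\cdot)\,\pi(\mathrm{d}\omega)$ with $v\in L^2(\pi)$, and let $0<\varepsilon<E(f_{s_0})$. Then $E(f_{s_0+t})\le E(g)+\varepsilon$ whenever
\[
t\ \ge\ \frac1\varepsilon\left(2A_{s_0}+\frac{\|v\|_{L^2}^2}{\mu}\log\frac{E(f_{s_0})}{\varepsilon}\right).
\]
In particular, $E(f_s)$ converges to the infimum of $E$ over all networks \eqref{eq:net}, of any width and with weights $a_i$ of any sign.
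\item[(b)] Let $E(f)=\frac1{2n}\sum_{j=1}^n(f(x_j)-y_j)^2$, and let $g_{\min}$ be the least eigenvalue of the matrix of $G$ on $x_1,\dots,x_n$. Then
\[
E(f_{s_0+t})\le E(f_{s_0})\exp(-2\mu g_{\min}t/n).
\]
For the cosine network with distinct inputs, $g_{\min}=1/2$.
\end{itemize}
\end{theorem}

\begin{proof}
In (b) we have $G[r_s]\ge g_{\min}|r_s|^2=2g_{\min}E(f_s)/n$, so the claim follows from \eqref{eq:diss} and Theorem~\ref{thm:floor}.

For (a), let $e(s)=E(f_s)-E(g)$, which is nonincreasing. Suppose that $e(s_0+t)>\varepsilon$.
By the Cauchy--Schwarz inequality, Theorem~\ref{thm:floor} and \eqref{eq:diss},
\begin{equation}\label{eq:cs}
|\langle r_s,g\rangle|\le\|v\|_{L^2}\sqrt{G[r_s]}\le B\sqrt{-e'(s)},\qquad B^2=\|v\|_{L^2}^2/\mu .
\end{equation}
On $[s_0,s_0+t]$, convexity and the second identity in \eqref{eq:identities} give
\[
e\ \le\ \langle r_s,f_s-g\rangle\ \le\ -\frac{\mathrm{d}A_s}{\mathrm{d}s}+B\sqrt{-e'}\ \le\ -\frac{\mathrm{d}A_s}{\mathrm{d}s}+\frac e2-\frac{B^2e'}{2e}.
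\]
We integrate, using $A_s\ge0$ and $e(s_0)\le E(f_{s_0})$, and obtain $t\varepsilon<2A_{s_0}+B^2\log(E(f_{s_0})/\varepsilon)$.
This proves the bound.

The eigenspace of $\Delta$ that contains the functions $\phi(\cdot,x)$ is finite-dimensional, so integration against any finite signed measure is represented on it by some $v\in L^2(\pi)$, and also by a finite combination of point evaluations.
Hence the functions $g$ in (a) are exactly the networks with signed weights, and they include every $f_s$. The last claim of (a) follows.
\end{proof}

The theorem assumes neither that the parameters converge, nor that they stay bounded, nor that a minimizer exists.
Combining neurons of all degrees gives a result for arbitrary real-valued inputs, which can always be mapped into a hemisphere.

\begin{corollary}\label{cor:universal}
Let $\X$ be a closed proper subset of $\Sp^{m-1}$.
Let $f_s=\sum_{k\ge1}f_s^{(k)}$, where $f^{(k)}$ is a mean-field network of zonal neurons of degree $k$ with $a_0=2^{-k}$ and $\gamma=1/(4k)$, and all $f^{(k)}$ are driven by the same history.
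After any history, training $f_s$ on any task gives $E(f_s)\to\inf_{g\in C(\X)}E(g)$.
\end{corollary}

\begin{proof}
Identities \eqref{eq:identities} and \eqref{eq:diss} hold with $K_s$ and $A_s$ summed over $k$, and Theorem~\ref{thm:floor}(c) gives $K_s\ge\sum_k\mu_kG_k$ with every $\mu_k>0$.
By the Funk--Hecke formula, every polynomial $g$ with mean zero on the sphere is a finite sum $\sum_k\int v_k\phi_k\rd\pi$.
For such $g$, \eqref{eq:cs} holds with $B^2=\sum_k\|v_k\|_{L^2}^2/\mu_k$, so the proof above gives $\lim_sE(f_s)\le E(g)$.
These polynomials are dense in $C(\X)$, because every continuous function on $\X$ has a continuous extension to the sphere with mean zero. Since $E$ is continuous on $C(\X)$, the claim follows.
\end{proof}

\subsection{The sharp threshold}\label{sec:sharp}

Consider the cosine network and the tasks $E(f)=\frac12\EE(f(x)-y(x))^2$, with $x$ uniform on $\X$.
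Let $T_{1/2}$ be the supremum, over all histories, starting times and targets $y:\X\to\R$, of the training time needed to halve $E$.

\begin{theorem}\label{thm:sharp}
Let $d$ be even and $\gamma_d=d/(2d-2)$.
If $\gamma<\gamma_d$, then $T_{1/2}<\infty$. If $\gamma>\gamma_d$, then $T_{1/2}=\infty$.
\end{theorem}

We do not decide the single value $\gamma=\gamma_d$.
The negative half needs no elaborate history, as the following proposition shows.

\begin{proposition}\label{prop:collapse}
Let $d$ be even. Train the cosine network from time $0$ with the logistic loss, uniform inputs, and all labels equal to $1$.
\begin{itemize}
\item[(a)] For every $\gamma>0$, almost every neuron satisfies $a_s\to\infty$ and converges to a point of the finite set $\{w:\sin w_1=\dots=\sin w_d=0\}$.
\item[(b)] Let $\gamma>\gamma_d$ and $\chi(x)=\prod_jx_j$. At time $s_0$, switch to the square loss $E$ with target $f_{s_0}+\chi$, so that $E(f_{s_0})=1/2$. For every fixed $t$, we have $E(f_{s_0+t})\to1/2$ as $s_0\to\infty$.
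\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:collapse}, but the exponent can be seen at once.
A neuron of large amplitude $a$ lies at distance of order $a^{-\gamma/d}$ from its limit, in agreement with \eqref{eq:jac}.
Its correlation with $\chi$ has a gradient that vanishes there to order $d-1$.
It therefore contributes about $a^{1-2\gamma(d-1)/d}$ to the kernel in the direction $\chi$, and this exponent changes sign at $\gamma_d$.

Part (a) also shows that the regime $\gamma<\gamma_d$ is far from lazy.
The neurons can condense onto finitely many features while the kernel bound continues to hold.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
For $\gamma<\gamma_d$, apply Theorem~\ref{thm:conv}(b) with case (b) of Theorem~\ref{thm:floor}.
For $\gamma>\gamma_d$, apply Proposition~\ref{prop:collapse}(b).
\end{proof}

\begin{remark}\label{rem:relu}
For ReLU neurons the kernel can degenerate for every $\beta>0$.
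Take two populations $\phi=\pm(\omega\cdot x)_+$ with $\omega=(\cos\theta,\sin\theta)$, give the ReLU derivative $0$ at the origin, and let $r_s=-\delta_{e_1}-\delta_{-e_1}$.
Almost every positive neuron tends to $\pm e_1$, with $a^\beta\sin\theta$ constant.
Almost every negative neuron reaches $\pm e_2$ and stays there, with $a\le a_0$.
Now test with $r=\delta_{(1,2)}+\delta_{(2,1)}-\delta_{(3,3)}$.
The function $h_r$ is not identically zero, but it vanishes near $\pm e_1$ and $\pm e_2$.
So $a_s\Gamma(h_r)(\omega_s)$ is uniformly bounded and is eventually zero for almost every neuron. Hence $K_s[r]\to0$.
\end{remark}

\section{Finite Width and Finite Step Size}\label{sec:finite}

We now consider the iteration \eqref{eq:gd} for the cosine network.
The initial weights $w_i^0$ are independent and uniform, and $a_i^0=a_0\in(0,1]$.
A Gr\"onwall comparison with the mean-field flow would need a width exponential in the training time.
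We avoid it by taking a union bound over all histories.

\begin{theorem}\label{thm:finite}
For each $\gamma\in(0,1/2)$ there are $c_\gamma,C_\gamma>0$ with the following property.
Let $n,T\ge1$ be integers, let $\eta^2R^2T\le1$, and let
\begin{equation}\label{eq:width}
M\ \ge\ C_\gamma\,nT\big(d+\sqrt T\big)+8\log(1/\delta).
\end{equation}
With probability at least $1-\delta$ over the initialization,
\[
\frac1M\sum_{i=1}^Ma_i^t\,h_v(w_i^t)^2\ \ge\ c_\gamma\,a_0\,\kappa_\gamma^{\tau(X)}\,|v|^2 .
\]
This holds simultaneously for all sequences $r_0,\dots,r_{T-1}$ with $|\operatorname{supp}r_t|\le n$ and $\|r_t\|_1\le R$, all $t\le T$, and all $v$ supported on a set $X$ of at most $n$ inputs.
\end{theorem}

The step size $1/(R\sqrt T)$ is the usual one in online learning. It allows pre-activations and log-amplitudes to move by order $\sqrt T$.
Combining the theorem with a descent estimate gives a guarantee for the whole algorithm.

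\begin{theorem}\label{thm:final}
Let $\gamma\in(0,1/2)$, $S\ge1$, $\eta=\frac14(S+2)^{-3}$ and $T=\lfloor S/\eta\rfloor$, and let $M$ satisfy \eqref{eq:width}.
At each step $t<T$, an adversary who sees the parameters chooses a set $X_t$ of $n$ inputs and labels $y_t(x)\in[-1,1]$.
The network $f_t$ then takes one step \eqref{eq:gd} on $E_t(f)=\frac1{2n}\sum_{x\in X_t}(f(x)-y_t(x))^2$.
With probability at least $1-\delta$, for every adversary and all $t<T$,
\[
E_t(f_{t+1})\le\Big(1-\frac{\eta\,c_\gamma a_0\kappa_\gamma^{\tau(X_t)}}{n}\Big)E_t(f_t)
\qquad\text{and}\qquad E_t(f_t)\le\frac{(S+2)^2}2 .
\]
\end{theorem}

Both theorems are proved in Appendix~\ref{app:finite}.

To read off the complexity, suppose that $Q$ tasks with $\tau(X)\le\tau$ are presented in turn, and put $\mu=c_\gamma a_0\kappa_\gamma^\tau$.
Each task reaches loss $\varepsilon$ within $\lceil n(\eta\mu)^{-1}\log((S+2)^2/\varepsilon)\rceil$ steps, the last as quickly as the first.
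It suffices to take $S$ of order $Qn/\mu$, up to logarithmic factors.
If the inputs of each task are pairwise at Hamming distance at least $\alpha d$, then \eqref{eq:tau} gives $1/\mu\le C_\gamma' n^{C'_\gamma/\alpha}/a_0$.
For fixed $\alpha$ and $\gamma$, the width and the number of steps are thus polynomial in $Q$, $n$, $d$, $1/a_0$, $\log(1/\varepsilon)$ and $\log(1/\delta)$.
Already for $Q=1$, this is a polynomial-time guarantee for noiseless mean-field training of both layers, with arbitrary labels and with $n$ allowed to be much larger than $d$.

\appendix

\section{Introduction to Appendix}

The appendices supply the remaining proofs.
\begin{itemize}
\item Appendix~\ref{app:wp} shows that training on a task is well posed.
\item Appendix~\ref{app:moments} proves the anti-concentration estimates of Proposition~\ref{prop:moments}.
\item Appendix~\ref{app:collapse} proves Proposition~\ref{prop:collapse}, the loss of plasticity above the threshold.
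\item Appendix~\ref{app:finite} proves Theorems~\ref{thm:finite} and~\ref{thm:final}.
\end{itemize}
Besides textbook facts, we use two published inequalities.

\emph{Loomis--Whitney inequality} \citep{finner}.
Let $F_1,\dots,F_k\ge0$ be measurable functions on a product of $k\ge2$ probability spaces, where $F_j$ does not depend on the $j$-th variable. Then
\begin{equation}\label{eq:lw}
\EE\prod_{j=1}^kF_j\le\prod_{j=1}^k\big(\EE F_j^{k-1}\big)^{1/(k-1)}.
\end{equation}

\emph{Carbery--Wright inequality} \citep[Theorem~8]{cw}.
There is an absolute constant $C_0$ such that the following holds in every dimension. If $g$ is a standard Gaussian vector and $q$ is a polynomial of degree at most $k$ with $\EE q(g)^2=1$, then
\begin{equation}\label{eq:cw}
\PP(|q(g)|\le t)\le C_0k\,t^{1/k}\qquad\text{for all }t>0.
\end{equation}

\section{Well-Posedness}\label{app:wp}

Consider two histories on a time interval of length $t\le1$, with $\|r_s\|_1,\|\tilde r_s\|_1\le R$ and $\|r_s-\tilde r_s\|_1\le\rho$.
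Start both flows from the same state, of total amplitude $A$.
Gr\"onwall's inequality applied to \eqref{eq:flow} gives
\[
\beta^{-1/2}\operatorname{dist}(\omega_s,\tilde\omega_s)+|\log a_s-\log\tilde a_s|\le Ct\rho,
\qquad\text{hence}\qquad \|f_s-\tilde f_s\|_\infty\le CAt\rho .
\]
Here $C$ depends only on $R$ and on upper bounds for $|\phi|$, $\beta|\nabla\phi|^2$ and $\beta\|\nabla^2\phi\|$.

The map from $f$ to the measure $r$ defined by a task is $L$-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$.
The contraction principle therefore gives a unique solution on a short interval.
A nonnegative function with $L$-Lipschitz derivative satisfies $|\ell'|^2\le2L\ell$, so \eqref{eq:diss} gives $\|r_s\|_1\le\sqrt{2LE(f_{s_0})}$.
Thus $A_s$ grows at most exponentially, and the solution exists for all time.

The same argument covers Corollary~\ref{cor:universal}.
On a great circle, $P_k(\omega\cdot x)$ is a trigonometric polynomial of degree at most $k$ that is bounded by $1$.
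Bernstein's inequality gives $|\nabla\phi|\le k$ and $\|\nabla^2\phi\|\le k^2$.
Since $\beta\le k^{-2}$, the constant $C$ is uniform in $k$, and the initial amplitudes are summable.

\section{Proof of Proposition~\ref{prop:moments}}\label{app:moments}

We first bound the negative moments of multilinear maps.

\begin{lemma}\label{lem:multi}
Let $H$ be a $k$-linear map from $(\R^m)^k$ to a Euclidean space, and let $u_1,\dots,u_k$ be independent and uniform on $\Sp^{m-1}$. For $0<p<1/2$,
\[
\nm{p}{|H(u_1,\dots,u_k)|^2}\ \ge\ \kappa_p^k\;\EE|H(u_1,\dots,u_k)|^2 .
\]
\end{lemma}

\begin{proof}
Let $k=1$, write $z=u_1$, and normalize so that $\EE|Hz|^2=1$.
In a basis of singular vectors, $|Hz|^2=\sum_jc_j\,mz_j^2$ with $c_j\ge0$ and $\sum_jc_j=1$.
By convexity of $t\mapsto t^{-p}$, we have $\EE|Hz|^{-2p}\le\EE(mz_1^2)^{-p}$.
Write a standard Gaussian vector as $g=|g|z$ with $|g|$ independent of $z$. Then
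\[
\kappa_p^{-p}=\EE|g_1|^{-2p}=\EE(|g|^2/m)^{-p}\cdot\EE(mz_1^2)^{-p}\ \ge\ \EE(mz_1^2)^{-p},
\]
by Jensen's inequality. This proves the case $k=1$.

For $k>1$, define the $(k-1)$-linear map $H'=m^{-1/2}(H(\cdot,\dots,\cdot,e_j))_{j\le m}$, which satisfies $|H'|^2=\EE_{u_k}|H|^2$.
The case $k=1$ gives $\EE_{u_k}|H|^{-2p}\le\kappa_p^{-p}|H'|^{-2p}$, and we conclude by induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Write $h=h_r$. We may assume that $G[r]>0$. Note that $\Gamma(h)\ge h^2$.

\medskip\noindent\emph{Case (a).}
The function $h$ is a $k$-linear form, so the first claim is Lemma~\ref{lem:multi}.
For the cosine network, let $I\ni1$ be a set of $\tau=\tau(X)$ coordinates on which the points of $X$ are distinct, and condition on $(w_j)_{j\notin I}$.
Then
\[
h=\sum_{x\in X}r(x)\cos(w_I\cdot x_I+\theta_x)
\]
for some fixed phases $\theta_x$, and this is a $\tau$-linear form on $(\Sp^1)^\tau$.
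The vectors $x_I$ are distinct, and no two are opposite because $x_1=1$.
The cosines are therefore orthogonal, and the conditional mean of $h^2$ is $|r|^2/2=G[r]$.
Lemma~\ref{lem:multi} bounds the conditional mean of $|h|^{-2\gamma}$ by $(\kappa_\gamma^\tau G[r])^{-\gamma}$. Averaging over the remaining coordinates gives the claim.

\medskip\noindent\emph{Case (b).}
For each $j$ write $h=H_j\cdot u_j$, where $H_j$ is an $\R^m$-valued $(k-1)$-linear map of the variables other than $u_j$.
If $\nabla_j$ denotes the gradient on the $j$-th sphere, then
\[
|H_j|^2=h^2+|\nabla_jh|^2,\qquad \EE|H_j|^2=m\,G[r].
\]
Since $\gamma<\gamma_k\le1$, we have $\beta k=\gamma/(m-1)\le1$. Together with the inequality of arithmetic and geometric means, this gives
\[
\Gamma(h)\ \ge\ \beta\sum_{j=1}^k|H_j|^2\ \ge\ \beta k\prod_{j=1}^k|H_j|^{2/k}.
\]
The condition $\gamma<\gamma_k$ says exactly that $p=\gamma(k-1)/k<1/2$.
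We apply \eqref{eq:lw} to $F_j=|H_j|^{-2\gamma/k}$, and then Lemma~\ref{lem:multi} to each $H_j$:
\[
\EE\,\Gamma(h)^{-\gamma}\le(\beta k)^{-\gamma}\prod_{j=1}^k\big(\EE|H_j|^{-2p}\big)^{1/(k-1)}
\le\big(\beta km\,\kappa_p^{k-1}G[r]\big)^{-\gamma}.
\]
Finally, $\beta km=\gamma m/(m-1)\ge\gamma$.

\medskip\noindent\emph{Case (c).}
By monotonicity it suffices to bound $\nm{p}{h^2}$ for $p=1/(4k)$.
The function $h$ is the restriction to the sphere of a homogeneous polynomial $q$ of degree $k$. Rescale it so that $\EE q(g)^2=1$.
By \eqref{eq:cw}, the variable $Z=|q(g)|^{-1/(2k)}$ satisfies $\PP(Z\ge t)\le\min\{1,C_0k/t^2\}$, so $\EE Z\le2\sqrt{C_0k}$.
Hence $\nm{p}{q(g)^2}\ge(4C_0k)^{-2k}$.

On the other hand, $q(g)=|g|^kh(g/|g|)$ is a product of independent factors. Therefore $\EE|g|^{2k}\cdot G[r]=1$, and
\[
\nm{p}{q(g)^2}=\nm{p}{|g|^{2k}}\,\nm{p}{h^2}\le\EE|g|^{2k}\cdot\nm{p}{h^2}=\frac{\nm{p}{h^2}}{G[r]} .
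\]
The claim follows with $C=4C_0$.
\end{proof}

\section{Proof of Proposition~\ref{prop:collapse}}\label{app:collapse}

Let $U$ be the uniform probability measure on $\X$. The product formula for $\cos(w\cdot x)$ and the evenness of $d$ give
\[
u(w):=h_U(w)=\prod_{j=1}^d\cos w_j,\qquad h_{\chi U}(w)=\pm\prod_{j=1}^d\sin w_j .
\]

\medskip\noindent\emph{Step 1: Reduce to an autonomous flow.}
Consider the constant history $-U$, with time variable $\sigma$. Then
\begin{equation}\label{eq:auto}
\partial_\sigma\log a=u(w),\qquad\partial_\sigma w=\beta\nabla u(w).
\end{equation}
This flow commutes with each reflection $w_j\mapsto-w_j$, so the network is a constant function $F(\sigma)$ on $\X$.
Logistic training is therefore the flow \eqref{eq:auto} under the time change $\mathrm{d}\sigma/\mathrm{d}s=1/(1+e^{F(\sigma)})$.
The right-hand side is positive and continuous on $[0,\infty)$, so $\sigma\to\infty$ as $s\to\infty$.

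By \eqref{eq:auto}, $\partial_\sigma\sin w_j=-\beta u(w)\sin w_j$. For the neuron that starts at $\xi$ we obtain
\begin{equation}\label{eq:sines}
\sin w_j=(a/a_0)^{-\beta}\sin\xi_j,\qquad j=1,\dots,d.
\end{equation}

\medskip\noindent\emph{Step 2: Almost every neuron grows.}
Suppose that the numbers $|\sin\xi_j|$ are distinct, which holds for almost every $\xi$.
The value $u(w)$ is nondecreasing along \eqref{eq:auto}. If it is ever positive, then $a\to\infty$.

Suppose instead that $u(w)\le0$ for all $\sigma$.
Then $a$ is nonincreasing, and \eqref{eq:sines} bounds it below by $a_0\max_j|\sin\xi_j|^{1/\beta}>0$.
So $a$ has a positive limit, and $u(w)\to0$.
A gradient trajectory on the torus has a critical point $w^*$ among its limit points.
Since $u(w^*)=0$ and $\nabla u(w^*)=0$, at least two of the numbers $\cos w^*_j$ vanish, so two of the numbers $|\sin w_j^*|$ are equal.
This contradicts \eqref{eq:sines}.

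Hence $a\to\infty$, and \eqref{eq:sines} gives $\sin w_j\to0$ for every $j$. As the trajectory is continuous, this proves (a).

\medskip\noindent\emph{Step 3: The kernel degenerates.}
Let $\nu=2\beta(d-1)=\gamma/\gamma_d>1$. By \eqref{eq:sines},
\[
a\,\Gamma(h_{\chi U})(w)\le(1+\gamma)\,a\max_j|\sin w_j|^{2(d-1)}\le(1+\gamma)\,a\min\{1,(a/a_0)^{-\nu}\}.
\]
The right-hand side is at most $(1+\gamma)a_0$, and it tends to $0$ for almost every neuron by Step~2.
By dominated convergence, $K_{s_0}[\chi U]\to0$ as $s_0\to\infty$.

\medskip\noindent\emph{Step 4: The new task stalls.}
For $s\ge s_0$, set
\[
B(s)=K_s[\chi U],\qquad D(s)=K_s[r_s],\qquad q(s)=\langle\chi U,f_s-f_{s_0}\rangle .
\]
All time integrals below are over $[s_0,s]$.
Expanding the square gives $E(f_s)\ge\frac12-q(s)$, and \eqref{eq:identities} gives $|q'|\le\sqrt{BD}$. Therefore
\[
\int D=\tfrac12-E(f_s)\le q(s)\le\Big(\int B\Big)^{1/2}\Big(\int D\Big)^{1/2},
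\qquad\text{so}\qquad\int D\le\int B .
\]
Put $\Psi=\Gamma(h_{\chi U})$. It is a sum of squares of smooth functions on the torus, so $\Psi+\sqrt\beta\,|\nabla\Psi|\le C\sqrt\Psi$ for some $C=C(d,\gamma)$.
Differentiating $B$ along \eqref{eq:flow} and using the Cauchy--Schwarz inequality, we find
\[
B'=-\int_\Omega a_s\big(h_{r_s}\Psi+\beta\nabla h_{r_s}\cdot\nabla\Psi\big)(w_s)\rd\pi\ \le\ C\sqrt{BD}\ \le\ \frac C2(B+D).
\]
Thus $B(s)\le B(s_0)+C\int B$, and Gr\"onwall's inequality gives $B(s)\le B(s_0)e^{C(s-s_0)}$. Finally,
\[
0\le\tfrac12-E(f_{s_0+t})\le t\,e^{Ct}B(s_0),
\]
which tends to $0$ by Step~3. This proves (b). \qed

\section{Proofs of Theorems~\ref{thm:finite} and~\ref{thm:final}}\label{app:finite}

For the cosine network we have $\beta=\gamma/d$ and
\begin{equation}\label{eq:derivs}
|h_r|\le\|r\|_1,\qquad|\nabla h_r|\le\sqrt d\,\|r\|_1,\qquad\|\nabla^2h_r\|_F\le d\,\|r\|_1 .
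\end{equation}

\subsection{Proof of Theorem~\ref{thm:finite}}

Put $\epsilon=\eta R$, so that $\epsilon\le1$, $\epsilon^2T\le1$ and $\epsilon T\le\sqrt T$.
A shorter sequence can be padded with zeros, so it suffices to treat $t=T$.
We may also assume that $|v|=1$ and $n\le2^d$.
For a \emph{fixed} sequence $\mathbf r=(r_0,\dots,r_{T-1})$ the neurons are independent and identically distributed. We study
\[
Z(\mathbf r,v)=a^T\,h_v(w^T)^2
\]
for one of them.

\medskip\noindent\emph{Step 1: A discrete conservation law.}
The derivative of the step $w\mapsto w-\eta\beta\nabla h_{r_t}(w)$ is $I-N$, where $N=\eta\beta\nabla^2h_{r_t}(w)$.
We have $\|N\|_F\le\gamma\epsilon\le1/2$ and $\operatorname{tr}N=-\eta\gamma h_{r_t}(w)$.
On $\R^d$ the step is the identity minus a periodic contraction, so it is a diffeomorphism of the torus.
Since $\log(1-b)\ge-b-b^2$ for $|b|\le1/2$,
\[
\log\det(I-N)\ \ge\ \eta\gamma h_{r_t}(w)-\gamma^2\epsilon^2 .
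\]
Summing over $t$ shows that the Jacobian determinant of $w^0\mapsto w^T$ is at least $e^{-\gamma^2}(a^T/a_0)^{-\gamma}$.
We change variables and apply Proposition~\ref{prop:moments}, with $\tau=\tau(X)$:
\[
\EE Z^{-\gamma}\le e^{\gamma^2}a_0^{-\gamma}\int|h_v|^{-2\gamma}\rd\pi\le\big(\tfrac12e^{-\gamma}a_0\kappa_\gamma^\tau\big)^{-\gamma}.
\]
By Markov's inequality,
\begin{equation}\label{eq:half}
\PP(Z\ge\theta_\tau)\ge\tfrac12,\qquad\text{where }\theta_\tau=2^{-1-1/\gamma}e^{-\gamma}a_0\kappa_\gamma^\tau\ \ge\ \theta_d .
\end{equation}

\medskip\noindent\emph{Step 2: Dependence on the history.}
Let $(\tilde{\mathbf r},\tilde v)$ be another admissible pair, with $\|r_t-\tilde r_t\|_1\le R\rho$ for all $t$ and $\|v-\tilde v\|_1\le\rho$.
Run both iterations in $\R^d$ from the same point, and let $b_t=\sqrt d\,|w^t-\tilde w^t|$.
By \eqref{eq:derivs}, $b_{t+1}\le(1+\gamma\epsilon)b_t+\gamma\epsilon\rho$, so $b_t+\rho\le\rho\,e^{\sqrt T/2}$. It follows that
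\[
|\log a^T-\log\tilde a^T|\le\sum_{t<T}\epsilon(b_t+\rho)\le\sqrt T\rho\,e^{\sqrt T/2},
\qquad
|h_v(w^T)-h_{\tilde v}(\tilde w^T)|\le\sqrt n\,\rho\,e^{\sqrt T/2}.
\]
Moreover $a^T,\tilde a^T\le a_0e^{\sqrt T}$ and $|h_v|,|h_{\tilde v}|\le\sqrt n$. Therefore
\[
|Z(\mathbf r,v)-Z(\tilde{\mathbf r},\tilde v)|\le a_0n\rho\,(\sqrt T+2)\,e^{3\sqrt T/2}\le2a_0n\rho\,e^{2\sqrt T}.
\]
We choose $\rho=\theta_d/(4a_0ne^{2\sqrt T})$. The difference is then at most $\theta_d/2$, and $\log(1/\rho)=O_\gamma(d+\sqrt T)$.

\medskip\noindent\emph{Step 3: Union bound.}
There are at most $2^{dn}$ sets of at most $n$ inputs.
On each of them, take an $R\rho$-net of the $\ell^1$ ball of radius $R$ and a $\rho$-net of the Euclidean unit sphere, both for the $\ell^1$ distance.
Each net needs at most $(3\sqrt n/\rho)^n$ points.
The resulting family of triples $(\tilde{\mathbf r},X,\tilde v)$ has cardinality at most
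\[
\big(3\cdot2^d\sqrt n/\rho\big)^{n(T+1)}=\exp\Big(O_\gamma\big(nT(d+\sqrt T)\big)\Big).
\]
For each triple, \eqref{eq:half} and Hoeffding's inequality show that at least $M/4$ neurons have $Z\ge\theta_{\tau(X)}$, except with probability $e^{-M/8}$.
Under \eqref{eq:width} with $C_\gamma$ large enough, this holds for all triples at once with probability at least $1-\delta$.
By Step~2, for \emph{every} admissible $(\mathbf r,X,v)$ at least $M/4$ neurons then have $Z\ge\theta_{\tau(X)}/2$.
The theorem follows with $c_\gamma=2^{-4-1/\gamma}e^{-\gamma}$. \qed

\subsection{Proof of Theorem~\ref{thm:final}}

Let $R=S+2$, so that $\eta R^3=1/4$ and $\eta^2R^2T\le\eta R^2S\le1$. We work on the event of Theorem~\ref{thm:finite}.
Here $r_t(x)=(f_t(x)-y_t(x))/n$ for $x\in X_t$.
Let $A_t=\frac1M\sum_ia_i^t$. We prove by induction that $A_t\le1+\eta t$, which holds for $t=0$.

Assume this bound up to step $t<T$. Then $|f_t-y_t|\le A_t+1\le R$ on $X_t$, so $\|r_t\|_1\le R$ and $E_t(f_t)\le R^2/2$. Set
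\[
h=h_{r_t},\qquad D=\frac1M\sum_ia_i^t\,\Gamma(h)(w_i^t),\qquad z_i(x)=h(w_i^t)+\mathrm{i}\,\beta\,\nabla h(w_i^t)\cdot x .
\]
By \eqref{eq:derivs}, $|z_i(x)|^2\le\Gamma(h)(w_i^t)\le2R^2$. In particular, $\eta|z_i(x)|\le1$ and $\eta D\le2\eta R^3=1/2$.
We use the bounds $|e^{-z}-1|\le2|z|$ and $|e^{-z}-1+z|\le|z|^2$, valid for complex $|z|\le1$.

\medskip\noindent\emph{Step 1: Growth of the amplitudes.}
Since $(f-y)f\ge-1/4$ when $|y|\le1$,
\[
A_{t+1}\le A_t-\eta\langle r_t,f_t\rangle+\eta^2D\le A_t+\eta/4+\eta/2 .
\]
This closes the induction. The history is therefore one of those covered by Theorem~\ref{thm:finite}.

\medskip\noindent\emph{Step 2: Decrease of the loss.}
The update can be written as
\[
f_{t+1}(x)=\frac1M\sum_ia_i^t\operatorname{Re}\Big(e^{\mathrm{i}\,w_i^t\cdot x}\,e^{-\eta z_i(x)}\Big).
\]
The term of first order in $\eta$, paired with $r_t$, equals $-\eta D$. The remainder is at most $\eta^2D$ at each $x$.
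Moreover, the Cauchy--Schwarz inequality gives $|f_{t+1}(x)-f_t(x)|\le2\eta\sqrt{A_tD}$. Expanding the square loss, we obtain
\[
E_t(f_{t+1})\le E_t(f_t)-\eta D+\eta^2RD+2\eta^2A_tD\le E_t(f_t)-\frac{\eta D}2 ,
\]
because $3\eta R\le1/2$.
Theorem~\ref{thm:finite} with $v=r_t$ gives $D\ge c_\gamma a_0\kappa_\gamma^{\tau(X_t)}|r_t|^2$.
Since $|r_t|^2=2E_t(f_t)/n$, the proof is complete. \qed

\end{document}
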